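\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Rem}{Remark}

\newcommand{\Gr}{\Gamma^{\mathrm{ray}}}
\newcommand{\Gd}{\Gamma^{\mathrm{det}}}
\newcommand{\oo}{\mathrm{oo}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{How Much Can Rayleigh Fading Enlarge the Stability Region of a Network with Retransmissions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with Rayleigh outages and retransmissions is compared with the same network without fading, under the same finite rate sets and under peak power constraints. The transmitters know only the channel statistics. Let the margin $m>1$ be a factor by which the peak SNR of every link exceeds its decoding thresholds. For on-off transmitters we show that fading enlarges the stability region by a factor of at most $2+1/(m-1)$, and that the limit $2$ is best possible. With power control, the non-fading network can match all success probabilities of the fading one if each link may use twice its power plus the power it needs against noise alone. In particular, tripling the peak powers removes the whole advantage of fading. At equal peak powers the worst-case gain is larger than one for every $m$, but it is $1+O(m^{-1/3})$ as $m\to\infty$. All upper bounds hold for any number of links and arbitrary path gains. When interference is acyclic, the worst-case gain with power control is exactly $e^{-1/m}m/(m-1)$.
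\end{abstract}

\section{Introduction}

This paper deals with multihop wireless networks whose links interfere with each other and repeat the packets lost in outages. The input rates that such a network can carry with stable queues form its capacity (or stability) region \cite{TE,NMR}. Giovanidis and Sta\'nczak \cite{GS} express this region through the \emph{goodput region}, which is generated by the products of scheduled rate and success probability on each link. They remark that errors make the region smaller than in earlier models, where a link supports the rate $\log(1+\mathrm{SINR})$.

Those models differ from the one in \cite{GS} in two ways: they have no outages, and they may use any rate. We ask what remains of the remark when only the fading is removed, while path gains, rate sets and peak powers stay the same. The answer is not evident. Fading destroys some transmissions that would have succeeded, but it also lets links succeed together that could never do so otherwise, and with retransmissions every such success counts.

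The closest results concern scheduling with fixed powers. In \cite{DHK}, Dams, Hoefer and Kesselheim show that the optimum with Rayleigh fading exceeds the non-fading optimum by at most a factor $O(\log^* L)$ for $L$ links. In \cite{HT}, Halld\'orsson and Tonoyan replace this by a constant factor, for weighted links and with noise left out of the model. We are not aware of a determination of the best constant, or of a comparison under peak power constraints that loses no rate. In \cite{KB} the outage probability of a link is bounded through its ratio of mean signal to mean interference. For Poisson networks without noise, fading is known to lower the transmission capacity at small outage \cite[Cor.~4.3]{WA}.

The model is given in Section II. In Section III the comparison is reduced to the weighted scheduling problem, and we derive a dual inequality satisfied by a best set of active links. Section IV uses it to show that the best constant in the theorem of \cite{DHK,HT} is $2$. Power control is the subject of Section V. Networks with acyclic interference are solved exactly in V.A. For general networks, V.B introduces a game in which the overloaded links randomize their powers and the others follow. It shows in V.C that a bounded increase of power compensates for fading with no loss of rate, and in V.D that at equal peak powers the gain from fading vanishes at high SNR, uniformly over all networks. The best constants in these last two results remain open. The two longer proofs are in the Appendix.

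\section{Model under Study}

The network has a set $\mathcal{L}=\{1,\ldots,L\}$ of links. Link $i$ has a peak power $P_i$, a noise power $\sigma_i^2>0$ and a finite set $\mathcal{M}_i$ of positive rates. The path gain from the transmitter of $j$ to the receiver of $i$ is $G_{ij}\geq 0$, with $G_{ii}>0$. In each slot, link $i$ uses a power $p_i\in[0,P_i]$ and a rate $\mu_i\in\mathcal{M}_i$, whose SINR threshold is $\gamma_i=e^{\mu_i}-1$. Restrictions on the set of active links, such as one outgoing link per node, are allowed if they are inherited by subsets. Our constructions never activate a silent link, so they respect such restrictions.

Without fading or interference, link $i$ needs the power $p_i^0=\gamma_i\sigma_i^2/G_{ii}$. We say that the network has \emph{margin} $m$ if $P_i\geq m\,p_i^0$ for every link and each of its rates.

With Rayleigh fading on all paths, the success probability is \cite{KB,GS}
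\begin{equation}
q_i(\vec p,\mu_i)=\exp\left(-\frac{p_i^0}{p_i}\right)\prod_{j\neq i}\left(1+\frac{\gamma_iG_{ij}p_j}{G_{ii}p_i}\right)^{-1},
\label{eq:q}
\end{equation}
and $q_i=0$ if $p_i=0$. The goodput region $\Gr(\vec P)$ is the convex hull of all vectors $\vec g$ with $0\leq g_i\leq\mu_iq_i(\vec p,\mu_i)$ for some choice of powers and rates. The non-fading region $\Gd(\vec P)$ is defined in the same way, with $q_i$ replaced by the indicator of
\[
G_{ii}p_i\geq\gamma_i\Big(\sigma_i^2+\sum_{j\neq i}G_{ij}p_j\Big).
\]
For \emph{on-off} transmitters, $p_i\in\{0,P_i\}$, the two regions are written $\Gr_{\oo}(\vec P)$ and $\Gd_{\oo}(\vec P)$. The \emph{fading gains} $K(m)$ and $K_{\oo}(m)$ are the least constants for which
\[
\Gr(\vec P)\subseteq K(m)\,\Gd(\vec P),\qquad \Gr_{\oo}(\vec P)\subseteq K_{\oo}(m)\,\Gd_{\oo}(\vec P)
\]
hold in every network with margin $m$.

By \cite[Th.~1]{GS}, the capacity region $\Lambda$ consists of the input rates that can be routed by a multicommodity flow whose vector of link totals lies in the goodput region. Hence $\Gamma\subseteq K\Gamma'$ implies $\Lambda\subseteq K\Lambda'$, for any sources and destinations. Our lower bounds use node-disjoint links, where one flow per link gives $\Lambda=\Gamma$. All results on goodput regions below are therefore also results on capacity regions.

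\begin{Rem}
The difficulty lies in the \emph{peak} constraint. Random powers act like fading (see e.g.\ \cite{ZH}). If the non-fading network uses the powers $p_iX_i$, with independent unit-mean exponential $X_i$, its success probabilities are exactly (\ref{eq:q}). So fading brings nothing under an average power constraint. These powers are unbounded, however.
\end{Rem}

\section{The Scheduling Problem and its Active Sets}

\subsection{Reduction}

Fix the powers $\vec p$ and the rates of the fading network, and discard the silent links. Set
\[
\nu_i=\frac{p_i^0}{p_i},\qquad a_{ij}=\frac{\gamma_iG_{ij}p_j}{G_{ii}p_i}\quad(j\neq i),\qquad a_{ii}=0,
\]
so that $q_i=e^{-\nu_i}\prod_j(1+a_{ij})^{-1}$. The non-fading network will keep the same rates and use powers $T_ip_i$. With $A=(a_{ij})$, the vector $T$ \emph{serves} link $i$ if
\[
T_i\geq\nu_i+(AT)_i .
\]
The peak constraint reads $T_i\leq\bar P_i:=P_i/p_i$, and margin $m$ gives
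\begin{equation}
\bar P_i\geq\max\{1,m\nu_i\},\qquad\text{hence}\qquad \bar P_i\geq\nu_i+1-\frac1m\quad\text{if }m>1.
\label{eq:peak}
\end{equation}

For weights $w\geq0$, such as backpressure weights, write $V=\sum_iw_iq_i$ and $w(S)=\sum_{i\in S}w_i$. Given a class of admissible vectors $T$, let $V^*$ be the largest $w(S)$ over the sets $S$ served by one admissible $T$. We use the following fact throughout.
\begin{itemize}
\item \textbf{R.} If $V\leq KV^*$ for all $w\geq0$, then some random admissible $T$ serves each link $i$ with probability at least $q_i/K$.
\end{itemize}
Indeed, the vectors dominated by a convex combination of indicators of served sets form a closed convex set. If $q/K$ were outside this set, a separating hyperplane would have a normal $w\geq0$ and would give $V>KV^*$. Applying \textbf{R} to every choice of powers and rates gives an inclusion of goodput regions.

\subsection{A Dual Inequality}

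Silencing link $j$ multiplies $q_i$ by exactly $1+a_{ij}$. A set of links from which none can be profitably removed therefore satisfies a linear inequality. The next lemma records this, and also lets each link multiply both its reward and its interference by a factor $k_i$. The removal step resembles the vertex deletion proof of the Caro--Wei bound \cite{Griggs}.

\begin{Lemma}
\label{L1}
Let $k_i\geq1$ and $b_{ij}=a_{ij}k_j$. There is a set $N$ of links such that the numbers
\begin{equation}
z_i=k_iw_ie^{-\nu_i}\prod_{j\in N}(1+b_{ij})^{-1},\qquad i\in N,
\label{eq:z}
\end{equation}
are positive, have sum $z(N)\geq V$, and satisfy
\begin{equation}
\sum_{i\in N}z_ib_{ij}<z_j\qquad\text{for all }j\in N.
\label{eq:dual}
\end{equation}
\end{Lemma}

\begin{IEEEproof}
For any set $N$ let $\Psi(N)$ be the sum of the numbers (\ref{eq:z}). Form a random set by including each $j$ independently with probability $1/k_j$. By Jensen's inequality, $\mathbb{E}(1+b_{ij}1_{\{j\in N\}})^{-1}\geq(1+a_{ij})^{-1}$. Since $b_{ii}=0$, independence gives $\mathbb{E}\Psi(N)\geq V$.

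Now let $N$ be an inclusion-minimal maximizer of $\Psi$. Then $\Psi(N)\geq V$, and for $j\in N$
\[
0>\Psi(N\setminus\{j\})-\Psi(N)=\sum_{i\in N}z_ib_{ij}-z_j .
\]
This is (\ref{eq:dual}), and it implies $z_j>0$.
\end{IEEEproof}

\begin{Rem}
For $k_i=1$, the term $z_ia_{ij}$ is the whole loss that link $j$ inflicts on link $i$, whereas the interference prices of \cite{GS} measure the marginal loss. By (\ref{eq:dual}) the restriction of $A$ to $N$ has spectral radius below one, so all of $N$ could be served without fading if power were unlimited. What remains is to bound the powers.
\end{Rem}

\subsection{Ladder Networks}

The lower bounds come from one family. The \emph{ladder} with parameters $(\nu,a)$ has $L$ node-disjoint links, one common rate and unit peak powers. Its gains and noise are chosen so that, at full power, $\nu_i=\nu$, $a_{ij}=a$ for $j<i$ and $a_{ij}=0$ for $j>i$. It has margin $1/\nu$, and
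\begin{equation}
\sum_iq_i=e^{-\nu}\sum_{r=0}^{L-1}(1+a)^{-r}\longrightarrow e^{-\nu}\left(1+\frac1a\right)\qquad(L\to\infty).
\label{eq:ladder}
\end{equation}
If no two links can be served together without fading, this limit is a lower bound on the fading gain.

\section{Capacity Region with On-Off Transmitters}

The next lemma selects a served set at prescribed powers. It uses a quadratic potential, an idea that goes back to Lov\'asz \cite{Lovasz}. Related partitions of weighted digraphs are studied in \cite{BH}.

\begin{Lemma}
\label{L2}
Let $z>0$ satisfy $\sum_{i\in N}z_ia_{ij}\leq z_j$ for $j\in N$. Let $h_i>0$, $t_i=\nu_i+h_i$ and $d_i=\sum_{j\in N}a_{ij}$. There is a set $S\subseteq N$ which is served when its links use the powers $t_i$ and all others are silent, and for which
\begin{equation}
\sum_{j\in N\setminus S}z_jh_j\leq\sum_{i\in S}z_it_i(1+d_i).
\label{eq:onoff}
\end{equation}
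\end{Lemma}

\begin{IEEEproof}
Put $I_i(S)=\sum_{j\in S}a_{ij}t_j$ and $\Phi(S)=\sum_{i\in S}z_it_i(h_i-I_i(S))$. For $j\notin S$,
\[
\Phi(S\cup\{j\})-\Phi(S)=t_j\Big[z_j\big(h_j-I_j(S)\big)-\sum_{i\in S}z_it_ia_{ij}\Big].
\]
Let $S\subseteq N$ maximize $\Phi$. For $j\in S$, the identity applied to $S\setminus\{j\}$ gives $I_j(S)\leq h_j$, so $S$ is served. For $j\in N\setminus S$ it gives
\[
z_jh_j\leq\sum_{i\in S}z_ja_{ji}t_i+\sum_{i\in S}z_it_ia_{ij}.
\]
Sum over $j\in N\setminus S$. The first terms add up to at most $\sum_{i\in S}z_it_i$ by hypothesis, and the second to at most $\sum_{i\in S}z_it_id_i$.
\end{IEEEproof}

\begin{Theorem}
\label{T1}
For every $m>1$,
\[
\max\left\{2,\ e^{-1/m}\Big(2+\frac1{m-1}\Big)\right\}\leq K_{\oo}(m)\leq2+\frac1{m-1}.
\]
\end{Theorem}

\begin{IEEEproof}
Here $p_i=P_i$, so $\nu_i\leq1/m$. Apply Lemma \ref{L1} with $k_i=1$, and Lemma \ref{L2} with $h_i=1-\nu_i$, so that $t_i=1$. By (\ref{eq:z}), $z_i(1+d_i)\leq w_i$. Hence $z(S)\leq w(S)$, and (\ref{eq:onoff}) gives $(1-1/m)\,z(N\setminus S)\leq w(S)$. Thus $V\leq(1+\frac m{m-1})\,w(S)$, and \textbf{R} gives the upper bound.

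In a ladder with $\nu\leq1/m$ and $a>1-\nu$, no two links are served together at full power. Let $a\downarrow1-\nu$ in (\ref{eq:ladder}). The choices $\nu\to0$ and $\nu=1/m$ give the two lower bounds.
\end{IEEEproof}

\begin{Rem}
The proof also works with zero noise, which is the setting of \cite{HT}, and then gives the constant $2$ exactly. Random access is covered, because the regions are convex. (For strict SINR inequalities, take a minimal maximizer in Lemma \ref{L2}.)

The constant is not smaller for geometric path loss with exponent $\alpha$, equal powers and a common threshold $\gamma$. On a line, put receiver $i$ at $r^i$ and its transmitter at $(1+\gamma^{-1/\alpha})r^i$. Then $a_{ij}=|1-(1+\gamma^{-1/\alpha})r^{j-i}|^{-\alpha}$ for $j\neq i$. As $r\to\infty$ this tends to $1$ from above for $j<i$, and to $0$ for $j>i$, so the ladder is recovered.
\end{Rem}

\section{Capacity Region with Power Control}

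The constant
\[
K_0(m)=\frac m{m-1}\,e^{-1/m}>1
\]
will appear through the elementary identity
\begin{equation}
\max_{\nu\geq0}\ e^{-\nu}\left(1+\frac\nu h\right)=\frac{e^{h-1}}h,\qquad0<h\leq1.
\label{eq:max}
\end{equation}
The right side equals $1$ for $h=1$, and $K_0(m)$ for $h=1-1/m$.

\subsection{Acyclic Interference}

Interference is called \emph{acyclic} if the links can be numbered so that $G_{ij}=0$ for $j>i$.

\begin{Theorem}
\label{T2}
For networks with acyclic interference the following hold.
\begin{itemize}
\item[(a)] For any powers $\vec p$ and rates, the non-fading network has a randomized schedule with the same rates in which each link $i$ succeeds with probability at least $q_i$ and never uses more power than $p_i^0+p_i$. This is false for $p_i^0+hp_i$ with any constant $h<1$.
\item[(b)] Margin $m>1$ implies $\Gr(\vec P)\subseteq K_0(m)\,\Gd(\vec P)$, and no smaller constant is valid for all such networks.
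\end{itemize}
\end{Theorem}

\begin{IEEEproof}
Fix $h\in(0,1]$ and apply Lemma \ref{L1} with $k_i=1$. Silence the links outside $N$ and visit those of $N$ in increasing order. When $i$ is reached, its interference $I_i=(AT)_i$ is already determined. If $I_i\leq h$, put $i$ into $S$ and set $T_i=\nu_i+I_i$. Otherwise set $T_i=0$. Then $S$ is served and $T_i\leq\nu_i+h$. By (\ref{eq:dual}),
\[
\sum_{i\in N}z_iI_i\leq\sum_{j\in S}z_jT_j=\sum_{j\in S}z_j(\nu_j+I_j).
\]
Cancelling the common terms gives $h\,z(N\setminus S)\leq\sum_{j\in S}z_j\nu_j$. Since $z_j\leq w_je^{-\nu_j}$, (\ref{eq:max}) yields
\[
V\leq\sum_{j\in S}z_j\left(1+\frac{\nu_j}h\right)\leq\frac{e^{h-1}}h\,w(S).
\]
By \textbf{R}, the choice $h=1$ gives the schedule in (a). By (\ref{eq:peak}), the choice $h=1-1/m$ gives the inclusion in (b).

For sharpness in (a), take $0\leq h<h'<1$ and a two-link ladder with $a=h'/\nu$. Serving both links requires $T_2\geq\nu+h'$, which is not allowed. But
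\[
q_1+q_2=e^{-\nu}\Big(1+\frac\nu{\nu+h'}\Big)=1+\Big(\frac1{h'}-1\Big)\nu+O(\nu^2)
\]
exceeds $1$ for small $\nu$. For (b), take a ladder with $\nu=1/m$ and $a>m-1$. Serving two links requires a power of at least $\nu+a\nu>1$. As $a\downarrow m-1$, the limit in (\ref{eq:ladder}) tends to $K_0(m)$.
\end{IEEEproof}

\subsection{An Activation Game}

With cycles there is no order in which the links can be decided. There is also no room for a constant loss. Two links with $a_{12}a_{21}=1$ and little noise have $q_1+q_2$ close to $1$ and cannot be served together, so almost no slot may be wasted.

We therefore split the links into two groups. Those that remain below their power limit under constrained power control \cite{Yates} become \emph{followers}, and always use exactly the power they need. The others choose between silence and a uniformly distributed power. The uniform law gives a guarantee that depends only on the mean interference, a device familiar from \cite{BC}. A mixed equilibrium of this game leads to the next lemma, in which $C$ is the set of links that have a power limit. The game is a tool of the proof and is not meant as a distributed protocol.

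\begin{Lemma}
\label{L3}
Let $B=(b_{ij})_{i,j\in N}$ be non-negative with zero diagonal, and let $z>0$ satisfy (\ref{eq:dual}). For $i\in N$ let $n_i>0$, $k_i\geq1$ and
\begin{equation}
\omega_i\geq1-c+\Big(1+\frac{3c}{1+c}\Big)n_i\qquad\text{for all }c\in[0,1].
\label{eq:omega}
\end{equation}
Put $W_i=\omega_i\prod_{j\in N}(1+b_{ij})$, and let $C\subseteq N$ be a set on which $k_i=1+n_i$. Then there is a vector $\tau\geq0$ such that
\begin{itemize}
\item $\tau_i\leq1$ for $i\in C$, and $k_i\tau_i=n_i+(B\tau)_i$ for $i\in N\setminus C$;
\item the set $S=\{i\in N:\ k_i\tau_i\geq n_i+(B\tau)_i\}$ satisfies $\sum_{i\in S}z_iW_i\geq z(N)$.
\end{itemize}
Moreover, condition (\ref{eq:omega}) holds for $\omega_i=e^{n_i}$.
\end{Lemma}

\begin{IEEEproof}
The proof is given in Appendix A.
\end{IEEEproof}

\subsection{Compensating for Fading by Power}

\begin{Theorem}
\label{T3}
Consider any network, any powers $\vec p$ and any rates. The non-fading network has a randomized schedule with the same rates in which each link $i$ succeeds with probability at least $q_i$ and never uses more power than $p_i^0+2p_i$. Consequently, margin $m>0$ implies
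\[
\Gr(\vec P)\subseteq\Gd\Big(\big(2+\tfrac1m\big)\vec P\Big).
\]
\end{Theorem}

\begin{IEEEproof}
Put $n_i=\nu_i/2$ and $k_i=1+n_i$. Apply Lemma \ref{L1}, and then Lemma \ref{L3} with $C=N$ and $\omega_i=e^{n_i}$. Set $T_i=2k_i\tau_i$ on $N$ and $T_i=0$ elsewhere. Then $T_i\leq\nu_i+2$, and for $i\in S$
\[
T_i\geq2n_i+\sum_{j\in N}a_{ij}\,2k_j\tau_j=\nu_i+(AT)_i .
\]
So $S$ is served. By (\ref{eq:z}), $z_iW_i=w_i(1+n_i)e^{-n_i}\leq w_i$. Hence $w(S)\geq z(N)\geq V$, and \textbf{R} applies with $K=1$.
\end{IEEEproof}

Thus, if every link can support each of its rates when alone ($m\geq1$), any traffic that can be stabilized under fading can be stabilized without fading at three times the peak power, an increase of less than $4.8$\,dB.

\subsection{Equal Peak Powers}

\begin{Theorem}
\label{T4}
For every $m>1$,
\begin{equation}
K_0(m)\leq K(m)\leq K_0(m)+1.
\label{eq:sandwich}
\end{equation}
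For $m\geq8$ and $\delta=m^{-1/3}$,
\begin{equation}
K(m)\leq(1+\delta)^2\,\frac{1+\frac3e\,\delta(1+\delta)}{1-\delta(1+\delta)}=1+O(m^{-1/3}).
\label{eq:highsnr}
\end{equation}
\end{Theorem}

\begin{IEEEproof}
The proof is given in Appendix B.
\end{IEEEproof}

This answers the question of the Introduction. At every margin there are networks in which fading stabilizes traffic that cannot be carried without it, and the gain is unbounded as $m\downarrow1$. As $m\to\infty$ the gain tends to $2$ for on-off transmitters and to $1$ with power control.

Two gaps remain for networks with cycles. The best coefficient of $p_i$ in Theorem \ref{T3} lies between $1$ and $2$, by Theorem \ref{T2}(a). We also do not know whether $K(m)=K_0(m)$, which would improve the error term in (\ref{eq:highsnr}) to $O(m^{-2})$.

\section{Appendix}

\subsection{Proof of Lemma \ref{L3}}

Inequalities between vectors or matrices are entrywise, and subscripts that are sets denote restrictions. By (\ref{eq:dual}), $B$ and its principal submatrices are contractions in the norm $\sum_iz_i|x_i|$.

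We construct a random vector $\tau$ that always satisfies the first conclusion, together with a vector $\epsilon\geq0$, such that $x_i=\mathbb{P}(i\in S)$ obeys
\begin{equation}
W_ix_i-1\geq\epsilon_i-(B\epsilon)_i\qquad\text{for all }i\in N.
\label{eq:goal}
\end{equation}
This suffices. Multiplying by $z_i$ and summing makes the right side non-negative, by (\ref{eq:dual}). So $\mathbb{E}\sum_{i\in S}z_iW_i\geq z(N)$, and some realization has the second property.

\medskip
\emph{Step 1: Followers and saturated links.} By the contraction principle there is a vector $t\geq0$ with
\[
k_it_i=n_i+\min\{1,(Bt)_i\}\quad(i\in C),\qquad k_it_i=n_i+(Bt)_i\quad(i\notin C).
\]
Let $Y=\{i\in C:(Bt)_i\geq1\}$ be the set of saturated links and $F=N\setminus Y$ the set of followers. Then $t=1$ on $Y$ and $t\leq1$ on $C$. Put
\[
Q=(\mathrm{diag}(k_F)-B_{FF})^{-1},\qquad\bar Q=(\Id-B_{FF})^{-1}.
\]
The Neumann series show that $0\leq Q\leq\bar Q$. For $\xi\in[0,1]^Y$ define
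\[
\tau_Y=\xi,\qquad\tau_F=Q(n_F+B_{FY}\xi).
\]
Every follower satisfies $k_i\tau_i=n_i+(B\tau)_i$, so $x_i=1$ on $F$. The choice $\xi=\one$ gives $\tau=t$. By monotonicity $\tau\leq t$, and the first conclusion holds for every $\xi$.

On $Y$ we have $(B\tau)_Y=J+D\xi$, where
\[
J=B_{YF}Qn_F,\qquad D=B_{YY}+B_{YF}QB_{FY}.
\]
For $i\in Y$ set
\[
\kappa_i=D_{ii},\qquad v_i=\sum_{j\in Y\setminus\{i\}}(D_{ij}-b_{ij}),\qquad s_i=\sum_{j\in F}b_{ij},\qquad H_i=1-\kappa_i-J_i .
\]
The numbers $J_i,\kappa_i,v_i,s_i$ are non-negative. Saturation means $J_i+(D\one)_i\geq1$, that is, $\sum_{j\in Y}b_{ij}\geq H_i-v_i$. Since $\omega_i\geq1+n_i$ by (\ref{eq:omega}) with $c=0$, it follows that
\begin{equation}
W_i\geq(1+n_i)(1+s_i)(1+H_i-v_i).
\label{eq:W}
\end{equation}

\medskip
\emph{Step 2: The surplus of the followers.} Let $f=\bar Q(W_F-\one)\geq0$ and $\beta=B_{YF}f$. Fix $c\in[0,1]$ and write $\rho=1+3c/(1+c)$. From $W_i\geq\omega_i+\sum_jb_{ij}$, condition (\ref{eq:omega}) and $c\leq1$, we get
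\[
W_F-\one\geq\rho\,n_F-c\,(\Id-B_{FF})\one+B_{FY}\one .
\]
Multiply by $B_{YF}\bar Q$ and use $\bar Q\geq Q$. This gives $\beta_i\geq\rho J_i-cs_i+\kappa_i+v_i$ for $i\in Y$. Hence $u_i:=\beta_i-J_i-\kappa_i-v_i$ satisfies
\begin{equation}
u_i+cs_i\geq\frac{3c}{1+c}\,J_i\qquad\text{for all }c\in[0,1].
\label{eq:u}
\end{equation}
In particular $u_i\geq0$. Put $\Delta_i=1-\beta_i$, so that
\begin{equation}
H_i=\Delta_i+u_i+v_i .
\label{eq:H}
\end{equation}

\medskip
\emph{Step 3: The equilibrium.} Let $Y_+=\{i\in Y:\Delta_i>0\}$. For $i\in Y_+$ we have $0<H_i\leq1$, and
\[
\ell_i:=\frac{n_i+J_i}{k_i-\kappa_i}=\frac{n_i+J_i}{n_i+J_i+H_i}\in(0,1).
\]
Choose the $\xi_i$ independently. A link $i\in Y_+$ is active with probability $\theta_i$, and then $\xi_i$ is uniform on $[\ell_i,1]$. In all other cases $\xi_i=0$. For $i\in Y$ put
\[
\epsilon_i=2\,\mathbb{E}\xi_i,\qquad\zeta_i=\sum_{j\in Y\setminus\{i\}}D_{ij}\epsilon_j .
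\]
Thus $\epsilon_i=\theta_i(1+\ell_i)$ on $Y_+$ and $\epsilon_i=0$ on $Y\setminus Y_+$.

The map that replaces each $\theta_i$ by the projection of $\theta_i+\Delta_i-\zeta_i$ onto $[0,1]$ is continuous on $[0,1]^{Y_+}$. By Brouwer's theorem it has a fixed point, which we take as $\theta$. Then
\begin{equation}
\theta_i>0\ \Rightarrow\ \zeta_i\leq\Delta_i,\qquad\theta_i<1\ \Rightarrow\ \zeta_i\geq\Delta_i .
\label{eq:eq}
\end{equation}

A link $i\in Y_+$ belongs to $S$ when
\[
(k_i-\kappa_i)\xi_i-n_i-J_i\geq\sum_{j\in Y\setminus\{i\}}D_{ij}\xi_j .
\]
Given that $i$ is active, the left side is uniform on $[0,H_i]$. The right side is independent of it, is non-negative and has mean $\zeta_i/2$. Therefore
\begin{equation}
x_i\geq\theta_i\left(1-\frac{\zeta_i}{2H_i}\right).
\label{eq:x}
\end{equation}

\medskip
\emph{Step 4: The inequality for one link.} Fix $i\in Y_+$, drop the index, and let $\chi=(1-\kappa)(1+\ell)$. We claim that
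\begin{equation}
W\left(1-\frac\zeta{2H}\right)\geq\chi+\Delta-\zeta\qquad\text{for }0\leq\zeta\leq\Delta.
\label{eq:one}
\end{equation}
Since $1-\kappa=H+J$,
\[
\chi=H+2J+\frac{nH}{n+J+H}\leq H+2J+\min\{1,n\}.
\]
Both sides of (\ref{eq:one}) are affine in $\zeta$, so it is enough to check the endpoints.

Let $\zeta=0$. Inequality (\ref{eq:u}) with $c=1$ gives $s+u\geq J$. By (\ref{eq:W}), (\ref{eq:H}) and $H+J\leq1$,
\[
W\geq1+n+s+u+\Delta\geq H+2J+n+\Delta\geq\chi+\Delta .
\]

Let $\zeta=\Delta$. By (\ref{eq:H}), $1-\Delta/(2H)=\frac12\big(1+(u+v)/H\big)$. Also $u+v\leq1$, so
\[
(1+H-v)\Big(1+\frac{u+v}H\Big)-(1+H)\Big(1+\frac uH\Big)=\frac{v(1-u-v)}H\geq0 .
\]
Inequality (\ref{eq:u}) with $c=H$ gives $(1+s)(1+u/H)\geq1+3J/(1+H)$. Together with (\ref{eq:W}), these show that
\[
W\left(1-\frac\Delta{2H}\right)\geq(1+n)\,\frac{1+H+3J}2 .
\]
Because $H+J+\kappa=1$, the last fraction equals $H+2J+\kappa/2$, and it is at least $1-\kappa/2$. The right side is therefore at least
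\[
H+2J+\frac\kappa2+n\Big(1-\frac\kappa2\Big)\geq H+2J+\min\{1,n\}\geq\chi .
\]
This proves (\ref{eq:one}).

\medskip
\emph{Step 5: Verification of (\ref{eq:goal}).} For $i\in Y_+$, combining (\ref{eq:eq}), (\ref{eq:x}) and (\ref{eq:one}) gives
\[
W_ix_i\geq\theta_i(\chi_i+\Delta_i-\zeta_i)\geq(1-\kappa_i)\epsilon_i+\Delta_i-\zeta_i .
\]
For $i\in Y\setminus Y_+$ the last expression is at most zero, so it is again a lower bound on $W_ix_i$. Hence
\begin{equation}
W_ix_i-1\geq\epsilon_i-(D\epsilon_Y)_i-\beta_i\qquad\text{for all }i\in Y.
\label{eq:Y}
\end{equation}
Extend $\epsilon$ to $N$ by $\epsilon_F=f+\bar QB_{FY}\epsilon_Y\geq0$. Then $(\epsilon-B\epsilon)_F=W_F-\one$, which is (\ref{eq:goal}) on $F$. Moreover,
\[
(B\epsilon)_Y=\beta+(B_{YY}+B_{YF}\bar QB_{FY})\epsilon_Y\geq\beta+D\epsilon_Y ,
\]
so (\ref{eq:Y}) gives (\ref{eq:goal}) on $Y$.

\medskip
\emph{Step 6: The case $\omega=e^n$.} Let $E=e^n-1-n$. Condition (\ref{eq:omega}) says that $(E+c)(c+1)\geq3cn$. By the Cauchy--Schwarz inequality, $(E+c)(c+1)\geq c(1+\sqrt E)^2$, so it suffices to show $(1+\sqrt E)^2\geq3n$. If $n\leq3/8$, then $E\geq n^2/4$ gives $(1+\sqrt E)^2\geq1+n\geq3n$. If $n\geq3/8$, then $E\geq n^2/2+n^3/6\geq9n^2/16$, and $(1+\sqrt E)^2\geq4\sqrt E\geq3n$.

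\subsection{Proof of Theorem \ref{T4}}

The admissible vectors are those with $0\leq T_i\leq\bar P_i$, and $V^*$ refers to this class.

The lower bound in (\ref{eq:sandwich}) follows from Theorem \ref{T2}(b). For the upper bound, apply Lemma \ref{L1} with $k_i=1$ and Lemma \ref{L2} with $h_i=h=1-1/m$. The powers are admissible by (\ref{eq:peak}). Since $z_i(1+d_i)\leq w_ie^{-\nu_i}$, (\ref{eq:onoff}) and (\ref{eq:max}) give $z(N\setminus S)\leq K_0(m)\,w(S)$. Adding $z(S)\leq w(S)$ and using \textbf{R} proves (\ref{eq:sandwich}).

For (\ref{eq:highsnr}), we impose the power limit of Lemma \ref{L3} only on links with little noise. The other links are far below their peak power, and the few that might still reach it are silenced in advance. Let $m\geq8$, so that $\delta\leq1/2$, and put
\[
n_i=(1+\delta)\nu_i,\qquad k_i=1+\min\{n_i,\delta\}.
\]
Take $N$, $B$ and $z$ from Lemma \ref{L1}, and write $Z=z(N)\geq V$. By (\ref{eq:z}),
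\begin{equation}
z_ie^{\nu_i}\prod_{j\in N}(1+b_{ij})\leq(1+\delta)w_i .
\label{eq:zw}
\end{equation}
Let $C=\{i\in N:n_i\leq\delta\}$ and $U=N\setminus C$. Then $k_i=1+n_i$ on $C$ and $k_i=1+\delta$ on $U$.

\medskip
\emph{Step 1: The total noise.} Since $a_{ij}\leq b_{ij}$, Lemma \ref{L2} applies to $z$. Take $h_i=\nu_i$. The powers $2\nu_i$ are admissible by (\ref{eq:peak}). From (\ref{eq:onoff}), (\ref{eq:zw}) and $\nu e^{-\nu}\leq1/e$,
\begin{equation}
\sum_{i\in N}z_in_i\leq3(1+\delta)\sum_{i\in S}z_i\nu_i(1+d_i)\leq\frac3e(1+\delta)^2V^*.
\label{eq:noise}
\end{equation}

\medskip
\emph{Step 2: Links that might exceed their peak.} The matrix $(1+\delta)\Id-B_{UU}$ has a non-negative inverse. Define $y\geq0$ by
\[
\big((1+\delta)\Id-B_{UU}\big)y=n_U+B_{UC}\one .
\]
Multiplying by $z_U$ and using (\ref{eq:dual}) gives $\delta\sum_{i\in U}z_iy_i\leq\sum_{i\in N}z_in_i+Z$. Let $R=\{i\in U:y_i>m\nu_i\}$. On $R$ we have $y_i>m\delta/(1+\delta)$. Since $m\delta^2=1/\delta$, (\ref{eq:noise}) yields
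\begin{equation}
z(R)\leq\delta(1+\delta)\Big(Z+\frac3e(1+\delta)^2V^*\Big).
\label{eq:R}
\end{equation}

\medskip
\emph{Step 3: The schedule.} Inequality (\ref{eq:dual}) remains true on $N\setminus R$. Put $\omega_i=(1+\delta)e^{\nu_i}$. Condition (\ref{eq:omega}) holds for the pair $(e^{\nu_i},\nu_i)$, and multiplying it by $1+\delta$ shows that it holds for $(\omega_i,n_i)$. Apply Lemma \ref{L3} on $N\setminus R$ with the set $C$, obtaining $\tau$ and a new set $S$. Extend $\tau$ by zero and set $T_i=k_i\tau_i/(1+\delta)\leq\tau_i$. Dividing the inequalities that define $S$ by $1+\delta$ shows that $T$ serves $S$.

The vector $T$ is admissible. On $C$ we have $T_i\leq1\leq\bar P_i$. On $U$, the equalities of Lemma \ref{L3} and $\tau_R=0$ give
\[
\big((1+\delta)\Id-B_{UU}\big)\tau_U\leq n_U+B_{UC}\one ,
\]
so $\tau_U\leq y$. Hence $T_i\leq m\nu_i\leq\bar P_i$ on $U\setminus R$.

Finally, $z_iW_i\leq(1+\delta)^2w_i$ by (\ref{eq:zw}), so Lemma \ref{L3} gives $Z-z(R)\leq(1+\delta)^2V^*$. With (\ref{eq:R}),
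\[
\big(1-\delta(1+\delta)\big)Z\leq(1+\delta)^2\Big(1+\frac3e\,\delta(1+\delta)\Big)V^*.
\]
Since $V\leq Z$ and $\delta(1+\delta)\leq3/4$, (\ref{eq:highsnr}) follows from \textbf{R}.

\end{document}
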